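\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\dem}{\mathrm{dem}}
\newcommand{\crit}[1]{C_{#1}^{\mathrm{crit}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}

\title{Speedup Bounds for Global Deadline-Monotonic Scheduling of DAG Tasks with Interval Execution Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The timing analysis of a parallel real-time task may use the minimum execution requirement of each node as well as its maximum. We measure what this information is worth for constrained-deadline sporadic DAG tasks under global deadline-monotonic scheduling on $m$ cores. If every minimum is at least $\beta$ times the corresponding maximum, the speedup factor is $3-\Theta(\beta+1/\sqrt m)$. For fixed requirements ($\beta=1$) it lies between $(1-1/m)s^*$ and $s^*$, where $s^*\approx2.84306$ solves $s\ln(s/2)=1$. The previous upper bound was $3-1/m$. A polynomial-time test attains our upper bounds within a factor $1+\varepsilon$, whereas the tests of Marinho and Petters can need speed $3-4/\sqrt m$ even for fixed requirements.
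\end{abstract}

\section{Introduction}

Real-time software that spreads over several cores is commonly described by \emph{directed acyclic graphs} (DAGs) and run by a \emph{global fixed task priority} (GFP) scheduler. In this setting a node that finishes early is not always good news. A single node may hold back a large amount of parallel work. If that node is slow in one job and fast in the next, two bursts of work move closer together, and both may hit the same lower priority job.

Marinho and Petters~\cite{MP} gave an analysis suited to this effect. It attaches an \emph{interval} of execution requirements to each node, derives earliest release times from the minimum requirements, and limits the number of tasks with carry-in to $m-1$. This paper asks how far any analysis in their model can go. Our yardstick is the speedup factor under deadline-monotonic (DM) priorities.

\paragraph{Related Work}
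The limit of $m-1$ carry-in tasks comes from the work of Baruah~\cite{Baruah} and Guan et al.~\cite{Guan} on sequential tasks. Later GFP analyses for DAG tasks~\cite{Melani,Fonseca,Dinh} refined the workload bounds, and Dinh et al.~\cite{Dinh} explain how early completions enlarge the workload at the end of a window. Bonifaci et al.~\cite{BMSW} proved that DM has speedup factor at most $3-1/m$ for DAG tasks. We know of no better published bound, even for fixed requirements and constrained deadlines. Chen et al.~\cite{Push} showed that $3$ is asymptotically tight when deadlines may exceed periods. For constrained deadlines, the lower bound they list is Lundberg's $2.668$~\cite{Lundberg}.

The constant $s^*\approx2.84306$ is due to Chen~\cite{Chen}, who obtained it for \emph{partitioned} DM scheduling of \emph{sequential} tasks. No carry-in occurs there. With DAG tasks, a few delayed nodes can carry in enough work to occupy the whole platform, and this is the difficulty we have to overcome.

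\paragraph{This Research}
Let $S_m(\beta)$ be the speedup factor of DM on $m\ge2$ cores, for constrained-deadline DAG tasks whose minimum requirements are at least $\beta$ times their maximum requirements. Put
\begin{equation}\label{eq:speeds}
\begin{aligned}
s_{\mathrm I}&\equals s^*+0.3(1-\beta),\\
s_{\mathrm{II}}&\equals 3-\frac\beta9-\frac{1-\beta}{30\sqrt{m+25}} .
\end{aligned}
\end{equation}
Theorems~\ref{th:upper}--\ref{th:fixed} show that
\begin{align*}
S_m(\beta)&\le\min\{s_{\mathrm I},s_{\mathrm{II}}\},\\
S_m(\beta)&\ge\max\Big\{\Big(1-\frac1m\Big)s^*,\;3-\beta-\frac4{\sqrt m}\Big\}.
\end{align*}
Hence $3-S_m(\beta)=\Theta(\beta+1/\sqrt m)$, uniformly in both parameters. As $m$ grows, $S_m(1)$ tends to $s^*$ and $S_m(0)$ tends to $3$. The lower bounds exhibit actual deadline misses, so they bind every safe DM test. For $\beta=0$, a lower bound of $3-10/\sqrt m$ holds for every task priority order. Finally, Theorem~\ref{th:mp} shows that the tests of~\cite{MP} can need a speed tending to $3$ even when $\beta=1$.

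For $\beta=1$ our upper bound is below $3-1/m$ from $m=7$ on. For $\beta=0$ the gain is only asymptotic. We do not determine the exact value of $S_m(\beta)$ for intermediate $\beta$.

\section{System Model}

\paragraph{Task specifications}
A task-set $\mathcal T$ consists of sporadic tasks $\tau_i=\langle G_i,D_i,T_i\rangle$, $1\le i\le n$, with $D_i\le T_i$. From some finite time on, $\tau_i$ releases jobs at least $T_i$ apart, and each job is due $D_i$ after its release. In each job, node $\tau_i^j$ of the DAG $G_i$ takes an arbitrary requirement in $[c^j_{i,\min},c^j_{i,\max}]$. An unfinished node is \emph{ready} once all its parents have completed. A node with requirement zero completes as soon as it is ready, so a single entry and exit node can always be added. Path lengths are measured with the maximum requirements, and $\crit i$ is the largest path length in $G_i$.

\begin{Definition}[$\beta$-bounded task-set]
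For $\beta\in[0,1]$, $\mathcal T$ is \emph{$\beta$-bounded} if $c^j_{i,\min}\ge\beta c^j_{i,\max}$ for all nodes. We write $\gamma\equals1-\beta$.
\end{Definition}

\paragraph{Platform and scheduler specifications}
There are $m$ identical cores, and preemption and migration are free. Nodes inherit the priority of their task, and a smaller index means a higher priority. The scheduler runs the $m$ ready nodes of highest priority, or all of them if there are fewer. Ties within a task are broken arbitrarily. A \emph{DM order} is any indexing with $D_1\le\dots\le D_n$. The task-set is \emph{feasible} if every legal choice of releases and requirements has a schedule that meets all deadlines on $m$ unit-speed cores.

\begin{Definition}[Speedup factor]
$S_m(\beta)$ is the infimum of the speeds $s$ such that every feasible $\beta$-bounded task-set, in every DM order, always meets its deadlines on $m$ cores of any speed at least $s$.
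\end{Definition}

When we study a schedule at speed $s$, we \emph{stretch} time by the factor $s$. The cores then have unit speed, while $\tau_i$ has deadline $sD_i$ and period $sT_i$.

\section{Timing Analysis and Window Extraction}

We follow individual points of work rather than whole nodes.

\begin{Definition}[Piece and depth]
A \emph{piece} is a pair $(\tau_i^j,u)$ with $0<u\le c^j_{i,\max}$. Its \emph{depth} $\ell$ is $u$ plus the largest length of a path ending at a parent of $\tau_i^j$ (zero if there is no parent). A job \emph{executes} the piece at the first instant at which its node $\tau_i^j$ has received $u$ units of service, if this happens.
\end{Definition}

We write $D$ and $T$ for the parameters of the task that owns a piece, and $\mu$ for Lebesgue measure on the pieces divided by $m$. Integrating the number of executions in a time interval against $\mu$ thus gives the work done in that interval, divided by $m$. With $x^+\equals\max(x,0)$, define
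\[
\dem(t)\equals\int\Big(1+\Big\lfloor\frac{t-D+\ell}{T}\Big\rfloor\Big)^{+}d\mu .
\]
This is the work function of Bonifaci et al.~\cite{BMSW}, divided by $m$. As they observed, a feasible task-set satisfies
\begin{equation}\label{eq:nec}
\crit i\le D_i\ \ \forall i,\qquad \dem(t)\le t\ \ \forall t\ge0 .
\end{equation}
Indeed, give each task jobs with maximum requirements and deadlines $t,t-T,t-2T,\dots$, going back past time $0$. A piece of the job due at $t-jT$ cannot be executed before $t-jT-D+\ell$. So at least $m\cdot\dem(t)$ units of work fall in $[0,t]$.

Note: Dividing all requirements by $\alpha\ge1$ divides $\dem$ by at least $\alpha$. It therefore preserves Eq.~\eqref{eq:nec}, as well as $\beta$-boundedness.

Until the end of Section~\ref{s:charge}, we assume that a $\beta$-bounded task-set satisfies Eq.~\eqref{eq:nec} and misses a deadline under DM at a speed $s\in[2.84,3]$. Let the earliest missed deadline be at the stretched time $t_d$, and let it belong to $\tau_k$. We discard all tasks of lower priority than $\tau_k$. Up to $t_d$, the jobs of any one task do not overlap.

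An instant is \emph{full} if all $m$ cores are busy. At a non-full instant every ready node runs. Let $B(t,t')$ and $N(t,t')$ be the amounts of full and non-full time in $[t,t']$. The bounds on $N$ below follow Graham's argument~\cite{Graham}.

\begin{lemma}[Earliest and Latest Execution]\label{l:prog}
If a job released at $r$ executes a piece of depth $\ell$ at time $t$, then $t\ge r+\beta\ell$ and $N(r,t)\le\ell$. If a job of $\tau_i$ released at $r$ is unfinished at $t$, then $N(r,t)<\crit i$.
\end{lemma}
\begin{proof}
The longest path preceding the piece $(\tau_i^j,u)$ takes at least $\beta(\ell-u)$ time, and the node needs $u$ more. This gives the first bound. Now trace back from the node, always moving to a parent that completed last. At each instant of $[r,t)$ a node of this path is ready, and it runs if the instant is non-full. The path receives at most $\ell$ service by time $t$, so $N(r,t)\le\ell$. For the last claim, trace back from a node that is ready at $t$.
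\end{proof}

\noindent{\bf Choice of the window.}
We extend the window backwards, in the manner of Baker~\cite{Baker}. The continuous function $\Delta-N(t_d-s\Delta,t_d)$ is positive at $\Delta=D_k$ by Lemma~\ref{l:prog}, and it tends to $-\infty$. Choose a maximizer $\Delta\ge D_k$. Change the unit and the origin of time so that $\Delta=1$ and $t_d=s$. Then Eq.~\eqref{eq:nec} still holds, every $D_i$ is at most $1$, and
\begin{equation}\label{eq:win}
B(0,s)>s-1,\qquad -t\le sN(t,0)\ \ \forall t\le0 .
\end{equation}

\noindent{\bf Parameters of a piece.}
For each piece put
\[
P\equals sT,\quad \rho\equals1-D+\ell,\quad a\equals1+\lfloor\rho/T\rfloor .
\]
From $\ell\le D\le\min(1,T)$ we obtain $a\ge1$ and
\begin{equation}\label{eq:piece}
\max(\ell,\ell/T)\le\rho\le1,\qquad (a+1)P>s(1+\ell).
\end{equation}
Here we used $\ell/D=1-(D-\ell)/D\le\rho$ and $aT>\rho\ge1-T+\ell$. Applying Eq.~\eqref{eq:nec} at $t=1$, as $t\to\infty$, and at $t=1-y$ for $y\in[0,1]$ gives
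\begin{equation}\label{eq:budget}
\int\! a\,d\mu\le1,\ \ \int\!\frac{d\mu}P\le\frac1s,\ \ \mu\{\rho\ge y\}\le1-y .
\end{equation}
In particular $\int\rho\,d\mu\le\frac12$ and $\int\rho^2d\mu\le\frac13$.

\section{Upper-bound on the Interference Preceding the Window}

Full time before $0$ delays jobs and so increases their carry-in. We first show that a deadline miss leaves little room for such time.

\begin{lemma}[Upper-bound on the Earlier Full Time]\label{l:past}
Let $\kappa\equals1/(s-1)$ and
\[
A\equals\kappa\Big(s(3-s)+\frac{\kappa+\gamma}2-\frac13\Big).
\]
Then $B(t,0)\le A+\kappa N(t,0)$ for all $t\le0$.
\end{lemma}
\begin{proof}
Let $t=-b$ maximize $B(t,0)-\kappa N(t,0)$ over $t\le0$. Call the maximum $A'$ and put $Y=N(-b,0)$. Then $b=A'+s\kappa Y$, and $B(t,-b)\le\kappa N(t,-b)$ for all $t\le-b$.

Take a piece with $\nu\ge1$ executions in $[-b,s]$. Let $w$ be the smaller of $1$ and the time from its last execution to $s$. By Lemma~\ref{l:prog} and the choice of $b$, the job of its first execution is released no earlier than $-b-(1+\kappa)\ell$. Applying Lemma~\ref{l:prog} to the last execution gives
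\begin{equation}\label{eq:count}
(\nu-1)P\le b+s-w+\theta\ell,\quad\theta\equals\kappa+\gamma\ge\tfrac12 .
\end{equation}
Let $v=\ell/T$. By Eq.~\eqref{eq:piece}, $v\le1/T\le a+1-v$. We claim that
\begin{equation}\label{eq:lin}
\frac{1/2-w}{T}+\frac v2\le\frac{a-1}2+(1-w)^2+\frac{v^2}4 .
\end{equation}
For fixed $v$ the left side is linear in $1/T$, so it suffices to check the two ends of the range. At $1/T=v$ it equals $(1-w)v\le(1-w)^2+v^2/4$. At $1/T=a+1-v$ it is at most $(a-1)/2+1-2w+wv$, and $wv\le w^2+v^2/4$.

Eq.~\eqref{eq:count}, Eq.~\eqref{eq:lin} and $v\le\rho$ yield
\[
\nu\le a+\frac{b+s-\frac12}P+\frac{(1-w)^2+(\theta-\frac12)\rho+\rho^2/4}{s}.
\]
This also holds for a piece with $\nu=0$, for which we set $w=1$. At most $mx$ units of work are done in $[s-x,s]$. Thus $\mu\{w\le x\}\le x$ for $x<1$, and $\int(1-w)^2d\mu\le\frac13$. Integrating with Eq.~\eqref{eq:budget},
\[
B(-b,s)\le\int\nu\,d\mu\le2+\frac{A'}s+\kappa Y+\frac{\theta/2-1/3}s .
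\]
By Eq.~\eqref{eq:win}, $B(-b,s)>A'+\kappa Y+s-1$. Comparing the two bounds gives $A'<A$.
\end{proof}

\section{Charging the Carry-in and Schedulability Condition}\label{s:charge}

Informally, a piece that runs shortly before time $0$ delays other pieces, but its own next executions then come late in the window or after it. We weight the executions so that this loss pays for the delay. There are two settings, with the speeds of Eq.~\eqref{eq:speeds}:
\begin{center}
\begin{tabular}{c|ccccc}
 & $s$ & $\psi(t)$ on $[2,s]$ & $\omega$ & $\lambda$ & $\eta$\\\hline
I & $s_{\mathrm I}$ & $2/t$ & $2$ & $1/2$ & $1$\\
II & $s_{\mathrm{II}}$ & $(6-t)/4$ & $9/4$ & $1/4$ & $3/4$
\end{tabular}
\end{center}
Setting~I is used only if $s_{\mathrm I}\le3$. In both settings, the weight is $\psi(t)\equals1$ on $[0,2]$ and $\psi(t)\equals\lambda(1-N(t,0))^+$ for $t<0$.

For $e\in[2,s]$ and $J\ge0$ we have
\begin{equation}\label{eq:tangent}
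P\le e+J\ \Longrightarrow\ \psi(e)\le\omega/P+\lambda J .
\end{equation}
In Setting~I this follows from $2/e-2/(e+J)\le J/2$, and in Setting~II from $9/P\ge6-P$.

Next we evaluate $A$. In Setting~I, $s^*>2.843$ and $s(3-s)$ has slope below $-2.6$. So $s(3-s)+\gamma/2<0.4464$ and $\kappa<0.5426$, which give $A\le0.21$. In Setting~II, $s(3-s)+\gamma/2\le\beta/3+0.52\gamma\le0.52$ and $\kappa<0.55$, which give $A\le0.3$. In both settings, Lemma~\ref{l:past} implies
\begin{equation}\label{eq:past}
-t\le A+1.55\,N(t,0)\qquad\forall t\le0 .
\end{equation}

A \emph{carry-in job} is a job released at some $r<0$ and not completed before $0$. Its \emph{age} is $N(r,0)\le1$. Each task has at most one such job. For each piece we define four quantities.
\begin{itemize}
\item $x$ is the age of the carry-in job if that job executes the piece in $[0,s]$, and $x=0$ otherwise.
\item $\xi\equals\max(x,\eta\ell)$. By Lemma~\ref{l:prog}, $\xi\le\ell$.
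\item $I$ is the total length of the full instants $t<0$ with $N(t,0)\le\ell$.
\item $V$ is the sum of $\psi(t)$ over its executions at times $t\le s$.
\end{itemize}

\begin{lemma}[Upper-bound on the Weight of a Piece]\label{l:weight}
In both settings, every piece satisfies
\[
V\le a+\frac\omega P+\lambda(I+\gamma\xi).
\]
\end{lemma}
\begin{proof}
Let the piece have $\nu$ executions in $[0,s]$, and $p$ executions of positive weight before $0$. If $\nu\ge1$, let $r$ be the release time of the job that performs the first of the $\nu$ executions. Let $e\in[2,s]$ be the larger of $2$ and the time of the last one. These $\nu$ executions weigh at most $\nu-1+\psi(e)$.

Lemma~\ref{l:prog} and Eq.~\eqref{eq:win} give $r\ge-s\ell$. Hence $(\nu-1)P\le s(1+\ell)$, and Eq.~\eqref{eq:piece} gives $\nu\le a+1$.

\smallskip\noindent{\bf Case 1: $p=0$.}
The claim is clear if $\nu\le a$, so let $\nu=a+1\ge2$. Then $e\ge r+P+\beta\ell$, while $-r\le x+I$ and $x\le\ell$. Thus $P\le e+I+\gamma x$, and Eq.~\eqref{eq:tangent} proves the claim.

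\smallskip
From now on $p\ge1$. Let the earliest of the $p$ executions be at time $t$, and put
\[
y=N(t,0)<1,\qquad g=\gamma\ell,\qquad z=y+\eta g .
\]
The $p$ executions weigh at most $\lambda(p-y)$, and $\gamma\xi\ge\eta g$. It therefore suffices to show that the weight in $[0,s]$, plus $\lambda(p-z)$, is at most $a+\omega/P$.

By Lemma~\ref{l:prog} and Eq.~\eqref{eq:past}, the job executing the piece at $t$ is released no earlier than $-A-1.55(y+\ell)$. Hence
\begin{align}
(p-1)P&\le A+1.55(y+\ell),\label{eq:p}\\
(\nu+p-1)P&\le e+A+1.55y+0.55\ell+g,\label{eq:np}
\end{align}
where Eq.~\eqref{eq:np} assumes $\nu\ge1$.

\smallskip\noindent{\bf Case 2: $\nu\le a$.}
If $p\ge3$, then Eq.~\eqref{eq:p} and $\ell\le P/s$ give $(p-1.55)P\le1.85$. So $pP\le4$ and $\lambda p\le\omega/P$. If $p\le2$ and $\nu<a$, we use $\lambda p\le1$. If $p\le2$ and $\nu=a$, then Eq.~\eqref{eq:np} gives $pP\le4+2z$. So $2/P\ge p/(2+z)\ge(p-z)/2$, and $\lambda(p-z)\le\omega/P$.

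\smallskip\noindent{\bf Case 3: $\nu=a+1$.}
We must show that
\begin{equation}\label{eq:goal}
\psi(e)+\lambda(p-z)\le\omega/P .
\end{equation}

\emph{Setting I, $p=1$.} In Eq.~\eqref{eq:np}, bound the term $0.55\ell$ using $\ell<(a+1)P/s-1$. Since $a\ge1$, $s\ge2.84$ and $A\le0.21$, we get $1.612P\le e-0.34+1.55z$. Eq.~\eqref{eq:goal} says that $P(4/e+1-z)\le4$, and we may assume that the bracket is positive. By the arithmetic-geometric mean inequality,
\begin{align*}
&1.612\cdot1.55\cdot P\,(4/e+1-z)\\
&\quad\le(e-0.34+1.55z)(6.2/e+1.55-1.55z)\\
&\quad\le\tfrac14(e+6.2/e+1.21)^2<9.96,
\end{align*}
because $e+6.2/e\le5.1$ on $[2,3]$. Since $4\cdot1.612\cdot1.55>9.99$, Eq.~\eqref{eq:goal} holds.

\emph{Setting I, $p\ge2$.} Now bound $0.55\ell+g\le1.55\ell$ in the same way. This gives
\[
(p-0.1)P\le X\equals e-1.34+1.55y\le3.21 .
\]
The product $X(2/e+1-y/2)$ increases with $y\in[0,1]$, as its derivative is at least $1.55\cdot\frac76-\frac{3.21}2>0$. At $y=1$ it equals $2.105+e/2+0.42/e<3.8$. Therefore
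\[
X\Big(\frac2e+\frac{p-y}2\Big)\le3.8+2(p-2)=2(p-0.1),
\]
which implies Eq.~\eqref{eq:goal}.

\emph{Setting II.} Eq.~\eqref{eq:np} gives
\[
(p+1)P\le X\equals e+0.85+1.55y+g<9 .
\]
Using the tangent bound $18/X\ge7.2-0.72X$,
\begin{align*}
9/P&\ge p-1+18/X\\
&\ge p+5.588-0.72e-1.116y-0.72g\\
&\ge6-e+p-z .
\end{align*}
The last step uses $e\ge2$, $y\le1$ and $z=y+\frac34g$. Dividing by $4$ gives Eq.~\eqref{eq:goal}.
\end{proof}

\begin{theorem}[Sufficient Schedulability Condition]\label{th:upper}
A $\beta$-bounded constrained-deadline DAG task-set that satisfies Eq.~\eqref{eq:nec} meets all deadlines under DM on $m$ cores of any speed at least $\min\{s_{\mathrm I},s_{\mathrm{II}}\}$. In particular, $S_m(\beta)\le\min\{s_{\mathrm I},s_{\mathrm{II}}\}$.
\end{theorem}
\begin{proof}
By the note after Eq.~\eqref{eq:nec}, it suffices to treat $s=\min\{s_{\mathrm I},s_{\mathrm{II}}\}\in[2.84,3]$. Suppose that a deadline is missed, and use the corresponding setting. Let $K$ be the number of carry-in jobs of age greater than $\eta$.

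The integral $\int V\,d\mu$ equals the integral over $t\le s$ of $\psi(t)$ times the fraction of busy cores. We bound three disjoint contributions to it from below.

$(i)$ The full instants of $[0,s]$ contribute more than $\int_1^s\psi(t)\,dt$. This follows from Eq.~\eqref{eq:win}, since $\psi$ is positive and non-increasing on $[0,s]$.

$(ii)$ The full instants $t<0$ contribute at least $\lambda\int I\,d\mu$. Indeed, $\int I\,d\mu$ is the integral of $\mu\{\ell\ge N(t,0)\}$ over these instants, and this measure is at most $(1-N(t,0))^+$ by Eq.~\eqref{eq:budget}.

$(iii)$ A carry-in job occupies a core at every non-full instant between its release and $0$. So the non-full instants before $0$ contribute at least $\lambda\frac Km\int_0^\eta(1-y)\,dy$.

Now integrate Lemma~\ref{l:weight} and apply Eq.~\eqref{eq:budget}. The terms in $I$ cancel, leaving
\begin{equation}\label{eq:master}
\int_1^s\!\psi\,dt+\frac{\lambda K}m\Big(\eta-\frac{\eta^2}2\Big)<1+\frac\omega s+\lambda\gamma\!\int\!\xi\,d\mu .
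\end{equation}

\emph{Setting I.} Since $\int\xi\,d\mu\le\frac12$, we get $2\ln(s/2)-2/s<\gamma/4$. The left side vanishes at $s^*$ and has derivative at least $8/9$ up to $s=3$. At $s_{\mathrm I}$ it is thus at least $\frac89\cdot0.3\gamma\ge\gamma/4$, a contradiction.

\emph{Setting II.} The $K$ ages cut $[\frac34,1]$ into $K+1$ intervals, some possibly of length zero. Let $y$ be interior to one of them, with right end $y'$. A value $\xi>\frac34$ is one of these ages, so $\xi\ge y$ implies $\rho\ge\xi\ge y'$. Hence $\mu\{\xi\ge y\}\le1-y'$. Compared with the bound $1-y$, an interval of length $L$ saves $L^2/2$ in $\int\xi\,d\mu=\int_0^1\mu\{\xi\ge y\}\,dy$. The lengths sum to $\frac14$, so
\[
\int\xi\,d\mu\le\frac12-\frac1{32(K+1)} .
\]
Write $s=3-\delta$, where $\delta\le\frac19$. Then $\int_1^s\psi\,dt=\frac{15}8-\frac{3\delta}4-\frac{\delta^2}8$, and Eq.~\eqref{eq:master} implies
\begin{align*}
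&\frac\beta8+\frac\gamma{128}\Big(\frac1{K+1}+\frac{15K}m\Big)\\
&\qquad<\frac{3\delta}4+\frac{\delta^2}8+\frac{3\delta}{4(3-\delta)}\le\frac{9\delta}8 .
\end{align*}
The bracket is at least $5/\sqrt{m+25}$. This is clear for $K=0$. For $K\ge1$, use $15K\ge7.5(K+1)$ and the arithmetic-geometric mean inequality. But $\frac{9\delta}8=\frac\beta8+\frac{3\gamma}{80\sqrt{m+25}}$ and $\frac3{80}<\frac5{128}$, a contradiction.
\end{proof}

\noindent{\bf A polynomial-time test.}
Bonifaci et al.~\cite{BMSW} approximate $\dem$ from below, within a factor $1+\varepsilon$, by a piecewise linear function. For constrained deadlines, it is computable in time polynomial in the input size and $1/\varepsilon$. To test a task-set on unit-speed cores, multiply all requirements by $(1+\varepsilon)\min\{s_{\mathrm I},s_{\mathrm{II}}\}$ and check Eq.~\eqref{eq:nec} with this approximation. If the check fails, the inflated task-set is infeasible. If it succeeds, removing the factor $1+\varepsilon$ gives Eq.~\eqref{eq:nec} exactly, and the original task-set is DM-schedulable by Theorem~\ref{th:upper}.

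\section{Lower-bounds on the Speedup Factor}

A \emph{block of length $c$} is a set of $m$ mutually independent nodes, each with the fixed requirement $c$. We recall two facts that will establish feasibility.

\noindent{\bf Blocks on fewer cores.}
On $m'\le m$ cores, McNaughton's wrap-around rule~\cite{McN} gives each node of a block the fraction $m'/m$ of any chosen time interval. These cores can thus serve blocks as one core serves sequential jobs of length $mc/m'$.

\noindent{\bf Sequential tasks on one core.}
Earliest deadline first meets all deadlines if, for every $t$, the jobs that can be both released and due within an interval of length $t$ require at most $t$~\cite{BMR}. We call this amount the \emph{demand}.

The bracket in the proof of Theorem~\ref{th:upper} is smallest when $K$ is of order $\sqrt m$. Our first example uses that many carry-in tasks. Let $m\ge2$ and $h\equals\lceil\sqrt m/2\rceil$, so that $\sqrt m/2\le h\le\sqrt m$.

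\begin{theorem}[Lower-bound for Variable Requirements]\label{th:var}
$S_m(\beta)\ge3-\beta-4/\sqrt m$. Moreover, for $m\ge12$ there is a feasible $0$-bounded task-set that can miss a deadline under every task priority order, at every speed below $3-10/\sqrt m$.
\end{theorem}
\begin{proof}
Let $c=(1-h/m)/h$, and let all deadlines and periods be $1$. For $1\le j\le h$, put $L_j=(j-1)/h$. Task $\tau_j$ has a \emph{head} node with requirement in $[\beta L_j,L_j]$, followed by a block of length $c$. Task $\tau_{h+1}$ is a single node with requirement $1$.

For feasibility, reserve one core for $\tau_{h+1}$ and one for each of the $h-1$ non-zero heads. Hold back the block of $\tau_j$ until $L_j$ after its job is released. On the other $m-h$ cores, the blocks act as sequential tasks with length $1/h$, period $1$ and deadlines $1/h,2/h,\dots,1$. Their demand is $\lfloor ht\rfloor/h\le t$.

Now take a speed $\sigma<1+hc+\gamma(h-1)c$ and stretch time. Release $\tau_j$ at $-L_j$ with its longest head, and release $\tau_{h+1}$ at $0$. All blocks become ready at $0$ and fill the platform during $[0,hc]$. If $\sigma<1+hc$, then $\tau_{h+1}$ already misses its deadline. So assume $\sigma\ge1+hc$.

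Put $u_j=\sigma-\gamma(j-1)c$. Release a second job of $\tau_j$ at $u_j-\beta L_j$ with its shortest head. This time is at least $\sigma-L_j\ge hc$, so the release is legal and the first blocks have finished. The head is not delayed, because no higher priority block is ready before $u_j$. The block of $\tau_j$ thus becomes ready at $u_j$, and none of its $m$ nodes can finish before $u_j+c$. Hence $\tau_{h+1}$ cannot run in $[u_h,\sigma)$. It receives at most $\sigma-hc-\gamma(h-1)c<1$ and misses its deadline. Finally,
\[
1+hc+\gamma(h-1)c\ge3-\beta-\frac{2h}m-\frac1h ,
\]
which is at least $3-\beta-4/\sqrt m$.

For the second claim take $\beta=0$. Delete $\tau_{h+1}$, and add to every other task an isolated node with requirement in $[0,1]$. With $c=(1-2h/m)/h$ and $2h$ reserved cores, the task-set is feasible as before. Given a priority order, release the lowest priority task once, at $0$, with an isolated node of requirement $1$. Release the other tasks as above, with isolated nodes of requirement $0$. The second heads have length $0$, so the order among these tasks is irrelevant. Each of the two phases loses at most one block. A deadline is therefore missed whenever $\sigma<1+(2h-3)c$, and this bound is at least $3-4h/m-3/h\ge3-10/\sqrt m$.
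\end{proof}

The next example places in blocks the Liu and Layland pattern of periods~\cite{LL}, together with one rarely released task. This combination is known from the constrained-deadline analyses of Davis et al.~\cite{Davis} and Chen~\cite{Chen}.

\begin{theorem}[Lower-bound for Fixed Requirements]\label{th:fixed}
$S_m(\beta)\ge(1-1/m)s^*$ for every $\beta\in[0,1]$.
\end{theorem}
\begin{proof}
Write $s=s^*$, $f=1-1/m$ and $\epsilon=(s-2)/m$. For $1\le j\le m$, task $\tau_j$ is a block of length $f\epsilon$ with $D_j=T_j=(2+j\epsilon)/s$. Task $\tau_{m+1}$ is a block of length $f(3-s)$, with deadline $1$ and a large period. Task $\tau_{m+2}$ is a single node whose requirement, deadline and period are $1$.

For feasibility, reserve one core for $\tau_{m+2}$. On the other cores the blocks act as sequential jobs of lengths $\epsilon$ and $3-s$. The demand of $\tau_1,\dots,\tau_m$ is at most
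\[
H(t)\equals s\int_{2/s}^1\lfloor t/T\rfloor\,dT\le ts\ln(s/2)=t .
\]
We show that $H(t)+3-s\le t$ for $t\ge1$. For $1\le t\le2$, the left side is $1+(st/2-2)^+\le t$. For $t\ge2$, let $\{v\}$ denote the fractional part of $v$. Then
\[
t-H(t)=st\int_t^{st/2}\frac{\{v\}}{v^2}\,dv\ge\frac4{st}\int_t^{st/2}\{v\}\,dv .
\]
Over an interval of length $L\ge\frac23$, the integral of $\{v\}$ is at least $(\lfloor L\rfloor+\{L\}^2)/2\ge L/3$. Hence $t-H(t)\ge\frac23(1-2/s)>0.19>3-s$.

This bounds the total demand by $t$ for all $t\le T_{m+1}$. For larger $t$ it is at most $t\big(\sum_{j\le m}\epsilon/T_j+2/T_{m+1}\big)$. The sum is strictly below $s\ln(s/2)=1$, so a large $T_{m+1}$ makes the task-set feasible.

At speed $fs$, stretch time and release all tasks at $0$. Release $\tau_j$, $j\le m$, again at $f(2+j\epsilon)$. The blocks fill the platform during $[0,f]$ and $[f(2+\epsilon),fs]$. So $\tau_{m+2}$ receives at most $f(1+\epsilon)<1$ before its deadline.
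\end{proof}

Note: Equal deadlines are not essential in these DM examples. Multiplying $D_i$ and $T_i$ by $1+i\zeta$, for a small $\zeta>0$, makes the DM order unique. The same stretched schedules then cause a miss at the speed divided by $1+n\zeta$.

It remains to locate the tests of~\cite{MP} on this scale. They bound the workload of $\tau_i$ with carry-in, in a window of length $\Delta$, by
\[
W_i^{\mathrm{CI}}(\Delta)=\max_{0\le\phi\le\crit i}\big\{F_i^U(\Delta+\phi)-F_i^L(\phi)\big\}.
\]
Here $F_i^U$ and $F_i^L$ are the cumulative workloads when the nodes start at their earliest and latest release times. The first job starts at $0$, and the second at $T_i-R_i+\crit i$, where $R_i$ is the response-time bound computed for $\tau_i$.

\begin{theorem}[Lower-bound for the Tests of Marinho and Petters]\label{th:mp}
There is a feasible task-set with fixed requirements that both tests of~\cite{MP} (Theorems~1 and~3 there) reject, in every priority order, at every speed below $3-4/\sqrt m$.
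\end{theorem}
\begin{proof}
Take $h$ identical tasks with deadline and period $1$. Each has a node of requirement $1$ in parallel with a block of length $c=(1-h/m)/h$. Reserving $h$ cores for the long nodes shows that the task-set is feasible.

Suppose that a test accepts at speed $\sigma$, and stretch time. As $h\le m$, the limit of $m-1$ carry-in tasks excludes no task. So there are numbers $R_j\le\sigma$ with
\[
R_j\ge1+c+\frac1m\sum_{i<j}W_i^{\mathrm{CI}}(R_j).
\]
Take $\phi=1-c$, the latest release time of the block. Then $F_i^L(\phi)\le1$, and $F_i^U(\Delta+\phi)\ge1+mc$ for $\Delta\ge1$. If also $\Delta+R_i\ge\sigma+2c$, then $F_i^U(\Delta+\phi)$ includes the block of the second job. Thus $W_i^{\mathrm{CI}}(\Delta)\ge mc$, and $W_i^{\mathrm{CI}}(\Delta)\ge2mc$ in the latter case. In particular $R_j\ge1+jc$.

Let $Q$ be the number of indices $i<h$ with $R_h+R_i<\sigma+2c$. Then $R_h\ge1+(2h-1-Q)c$. If $Q\ge1$, then $c\le\frac12$ and one such index is at least $Q$, so $\sigma+2c>R_h+1+Qc\ge2+(2h-1)c$. If $Q=0$, we use $\sigma\ge R_h$. In both cases $\sigma\ge1+(2h-1)c\ge3-4/\sqrt m$.
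\end{proof}

\section{Conclusions}

For constrained-deadline DAG tasks, the speedup factor of global DM falls short of $3$ by an amount of order $\beta+1/\sqrt m$. With fixed requirements and many cores, the tests of Marinho and Petters can need a speed approaching $3$. A polynomial-time test comes arbitrarily close to $s^*\approx2.84306$, and no safe DM test has a smaller factor for all $m$. The exact factor for $0<\beta<1$ remains open, as does the factor of the best priority order when $\beta>0$.

\begin{thebibliography}{99}
\bibitem{MP} J.~Marinho and S.~M. Petters. Timing analysis for DAG-based and GFP scheduled tasks. arXiv:1406.1133, 2014.
\bibitem{Baruah} S.~Baruah. Techniques for multiprocessor global schedulability analysis. In \emph{RTSS}, 2007.
\bibitem{Guan} N.~Guan, M.~Stigge, W.~Yi, and G.~Yu. New response time bounds for fixed priority multiprocessor scheduling. In \emph{RTSS}, 2009.
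\bibitem{Melani} A.~Melani, M.~Bertogna, V.~Bonifaci, A.~Marchetti-Spaccamela, and G.~Buttazzo. Response-time analysis of conditional DAG tasks in multiprocessor systems. In \emph{ECRTS}, 2015.
\bibitem{Fonseca} J.~Fonseca, G.~Nelissen, and V.~N\'elis. Improved response time analysis of sporadic DAG tasks for global FP scheduling. In \emph{RTNS}, 2017.
\bibitem{Dinh} S.~Dinh, C.~Gill, and K.~Agrawal. Analysis of global fixed-priority scheduling for generalized sporadic DAG tasks. arXiv:1905.05119, 2019.
\bibitem{BMSW} V.~Bonifaci, A.~Marchetti-Spaccamela, S.~Stiller, and A.~Wiese. Feasibility analysis in the sporadic DAG task model. In \emph{ECRTS}, 2013. For the work function, see also arXiv:1212.2778, Section~4.
\bibitem{Push} J.-J. Chen, G.~von der Br\"uggen, and N.~Ueter. Push forward: Global fixed-priority scheduling of arbitrary-deadline sporadic task systems. In \emph{ECRTS}, 2018.
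\bibitem{Lundberg} L.~Lundberg. Analyzing fixed-priority global multiprocessor scheduling. In \emph{RTAS}, 2002.
\bibitem{Chen} J.-J. Chen. Partitioned multiprocessor fixed-priority scheduling of sporadic real-time tasks. In \emph{ECRTS}, 2016.
\bibitem{Graham} R.~L. Graham. Bounds on multiprocessing timing anomalies. \emph{SIAM J. Appl. Math.}, 17(2), 1969.
\bibitem{Baker} T.~P. Baker. Multiprocessor EDF and deadline monotonic schedulability analysis. In \emph{RTSS}, 2003.
\bibitem{McN} R.~McNaughton. Scheduling with deadlines and loss functions. \emph{Management Science}, 6(1), 1959.
\bibitem{BMR} S.~Baruah, A.~Mok, and L.~Rosier. Preemptively scheduling hard-real-time sporadic tasks on one processor. In \emph{RTSS}, 1990.
\bibitem{LL} C.~L. Liu and J.~W. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. \emph{J. ACM}, 20(1), 1973.
\bibitem{Davis} R.~I. Davis, T.~Rothvo\ss, S.~Baruah, and A.~Burns. Exact quantification of the sub-optimality of uniprocessor fixed priority pre-emptive scheduling. \emph{Real-Time Systems}, 43(3), 2009.
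\end{thebibliography}

\end{document}
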